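# One Test Statistic Proves the Uncertainty Principle for Privacy-Preserving Microdata

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private algorithm that outputs microdata cannot match the accuracy of noise addition on both $d$ disjoint counts ("point queries") and their total ("sum query"). Abowd et al. established this uncertainty principle by a packing argument, together with a Fano-type inequality for concentrated differential privacy. We give a short proof, directly from the definitions, for pure, approximate, and concentrated differential privacy. It follows the expectation of one bounded statistic while records are added to one cell. The proof also gives stronger bounds. Under concentrated differential privacy, the penalty on the sum query improves from $d^{2\gamma}$ for every $\gamma<1$ to the optimal $d^2$. Under pure and concentrated differential privacy, the bounds have the optimal leading constant between the two ends of the tradeoff.

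## 1 Introduction

Differential privacy [6] lets an organization release statistics while limiting what is revealed about any one person. Users often ask for the release to be microdata, that is, a table of records. Counts computed from such a table are never negative, and Abowd et al. [1] showed that this alone has a statistical cost.

Consider disjoint counting queries $q_1,\dots,q_d$ and their sum $q_*$. Laplace noise answers each of them with expected squared error $8/\epsilon^2$. Suppose instead that an $\epsilon$-differentially private algorithm $M$ outputs microdata, with expected squared error at most $C^2$ for each $q_i$ and at most $D^2$ for $q_*$. The main theorem of [1] forces a choice:

- If $D^2\in O(1/\epsilon^2)$, then $C^2\in\Omega(\log^2(d)/\epsilon^2)$.
- If $C^2\in O(1/\epsilon^2)$, then $D^2\in\Omega(d^2/\epsilon^2)$.

The theorem also has versions for approximate and concentrated differential privacy. Its proof builds $d$ datasets and $d-1$ sets of accurate outputs, bounds how much these sets overlap, and estimates their probabilities by tail and union bounds. The concentrated case needs a further argument through mutual information and conditional entropy.

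In this paper, we show that these steps can be dropped. Here is the argument for pure differential privacy. On the empty dataset the expected total is at most $D$, so some cell $i$ receives expected weight at most $D/d$. Now put $m$ records in that cell, obtaining a dataset $\mathfrak D_m$. Each record multiplies the expectation of a nonnegative statistic by at most $e^\epsilon$, so

$$
m-C\;\le\;E[q_i(M(\mathfrak D_m))]\;\le\;e^{m\epsilon}\,E[q_i(M(\emptyset))]\;\le\;e^{m\epsilon}\,\frac Dd. \tag{1}
$$

Taking $m=\lceil C+1/\epsilon\rceil$ gives $\epsilon D\,e^{\epsilon C}\ge d\,e^{-1-\epsilon}$, and both bullets follow.

For the other two privacy definitions, we cap the statistic at $m$ and change only the bound on the effect of one record. This also closes the gap left in [1] between the lower and upper bounds for concentrated differential privacy. Complete proofs are in the appendix.

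## 2 Preliminaries

A dataset $\mathfrak D$ is a finite multiset of records. A counting query returns the number of records that satisfy a predicate. We fix $d\ge2$ counting queries $q_1,\dots,q_d$ with disjoint predicates, and a record $r_i$ satisfying the predicate of each $q_i$. We write $q_*=\sum_i q_i$.

As in [1], an algorithm may output a *positively weighted dataset*, in which each record carries a nonnegative real weight. A query then returns the total weight of the records satisfying its predicate. Ordinary microdata is the case of unit weights.

**Definition 1 (Accuracy).** For $C,D\ge 0$, an algorithm $M$ is *$(C,D)$-accurate* if it outputs a positively weighted dataset and, for every $\mathfrak D$ and $i$,

$$
E\big[(q_i(M(\mathfrak D))-q_i(\mathfrak D))^2\big]\le C^2,\qquad E\big[(q_*(M(\mathfrak D))-q_*(\mathfrak D))^2\big]\le D^2 .
$$

All expectations are over the randomness of $M$.

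### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ by the addition or removal of one record.

**Definition 2 (Differential privacy [5, 6]).** For $\epsilon>0$ and $\delta\ge0$, an algorithm $M$ satisfies *$(\epsilon,\delta)$-DP* if, for all neighbors $\mathfrak D,\mathfrak D'$ and all events $S$,

$$
P(M(\mathfrak D')\in S)\le e^\epsilon P(M(\mathfrak D)\in S)+\delta .
$$

The case $\delta=0$ is called *pure* differential privacy, or $\epsilon$-DP. The case $\delta>0$ is called *approximate*.

**Definition 3 (Concentrated differential privacy [4]).** For $\rho>0$, an algorithm $M$ satisfies *$\rho$-zCDP* if, for all neighbors $\mathfrak D,\mathfrak D'$, the law of $M(\mathfrak D')$ has a density $L$ with respect to the law of $M(\mathfrak D)$, and

$$
E\big[L(M(\mathfrak D))^\alpha\big]\le e^{\rho\alpha(\alpha-1)}\qquad\text{for all }\alpha>1 .
$$

Equivalently, the Rényi divergence of each order $\alpha>1$ is at most $\rho\alpha$.

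### 2.2 Algorithm Design with Differential Privacy

The following standard facts [4, 6] are used only for the upper bounds. Take a vector of counts in which one record changes at most one entry, by at most 1. Adding independent Laplace noise of scale $1/\epsilon$ to the entries satisfies $\epsilon$-DP. Adding independent $N(0,1/(2\rho))$ noise satisfies $\rho$-zCDP. The parameters $\epsilon$ (or $\rho$) add under composition, and postprocessing preserves them.

## 3 The Uncertainty Principle

### 3.1 Lower Bounds

The following is Theorem 3 of [1], with a stronger last item. Implied constants depend only on $\lambda$ and on an arbitrary fixed upper bound for $\epsilon$ or $\rho$. The items (a) are asymptotic in $d$, or in $\min(d,\epsilon/\delta)$ for approximate DP.

**Theorem 1 (Uncertainty principle).** *Let $M$ be $(C,D)$-accurate and let $\lambda>0$ be a constant. Let $k>0$ be arbitrary, except that we require $4C+2k\ge1$ when $\epsilon>1$.*

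- *If $M$ satisfies $\epsilon$-DP, then*
$$
e^{2\epsilon(2C+k)}\ge\frac{k(d-1)}{16C+8D+4k}. \tag{2}
$$
*Moreover, **(a)** if $D^2\le\lambda/\epsilon^2$, then $C^2\in\Omega(\log^2(d)/\epsilon^2)$, and **(b)** if $C^2\le\lambda/\epsilon^2$, then $D^2\in\Omega(d^2/\epsilon^2)$.*

- *If $M$ satisfies $(\epsilon,\delta)$-DP, then*
$$
\left(\frac\delta\epsilon+\frac{4C+2D+k}{k(d-1)}\right)e^{4\epsilon C+2k\epsilon}\ge\frac14. \tag{3}
$$
*Moreover, **(a)** if $D^2\le\lambda/\epsilon^2$, then $C^2\in\Omega\big(\min\{\log^2 d,\ \log^2(\epsilon/\delta)\}/\epsilon^2\big)$, and **(b)** if $C^2\le\lambda/\epsilon^2$, then $\epsilon\in O(\delta)$ or $D^2\in\Omega(d^2/\epsilon^2)$.*

- *If $M$ satisfies $\rho$-zCDP, then **(a)** if $D^2\le\lambda/\rho$, then $C^2\in\Omega(\log(d)/\rho)$, and **(b)** if $C^2\le\lambda/\rho$, then $D^2\in\Omega(d^2/\rho)$.*

In [1], the last conclusion is $D^2\in\Omega(d^{2\gamma}/\rho)$ for each $\gamma\in(0,1)$. The side condition on $k$ is implicit there (see Remark 1).

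Every part of Theorem 1 follows by substituting $m=\lceil 2C+k\rceil$ into one of two tradeoff functions, which extend (1).

**Lemma 1 (Tradeoff functions).** *Let $M$ be $(C,D)$-accurate and let $m>C$ be an integer. If $M$ satisfies $(\epsilon,\delta)$-DP with $\delta\ge0$, then*

$$
\left(\frac D{md}+\frac\delta\epsilon\right)e^{m\epsilon}\ge1-\frac Cm. \tag{4}
$$

*If $M$ satisfies $\rho$-zCDP, then*

$$
\frac D{md}\ge\exp\left(-\Big(m\sqrt\rho+\sqrt{\ln\tfrac m{m-C}}\,\Big)^2\right). \tag{5}
$$

**Remark 1.** In [1], inequalities (2) and (3) are stated for all $k>0$. The proof there places $2C+k$ records in a cell, so it needs $2C+k$ to be a positive integer. Theorem 1 covers all those cases and more.

Some restriction is necessary. Add two-sided geometric noise [7] to each cell and replace negative counts by zero. This satisfies $\epsilon$-DP and is $(\sigma,d\sigma)$-accurate, where $\sigma^2=2e^{-\epsilon}/(1-e^{-\epsilon})^2$. For any fixed $d$ and large enough $\epsilon$, it is therefore $(1/\epsilon,1/\epsilon)$-accurate. With $k=1/\epsilon$, inequality (2) would read $e^6\ge(d-1)/28$, which fails for $d=20{,}000$. The same example shows that the implied constants cannot be uniform over unbounded $\epsilon$.

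We have also restored the squares on $C$ and $D$ where the printed items (b) omit them.

**Remark 2.** The proof starts from the empty dataset only for convenience. On $n$ copies of $r_1$, the expected total weight of cells $2,\dots,d$ is at most $(n+D)-(n-C)=C+D$. Starting there gives Lemma 1 with $(C+D)/(d-1)$ in place of $D/d$. So the difficult datasets can be arbitrarily large.

**Remark 3.** Inequality (1) uses only the means of the answers. Under pure DP, items (a) and (b) therefore hold even when $C$ and $D$ bound just the absolute *biases*.

### 3.2 Upper Bounds

Theorem 4 of [1] gives algorithms at the two ends of the tradeoff. One of them satisfies $\rho$-zCDP with $C^2=1/(2\rho)$ and $D^2=d^2/(2\rho)$, so the last item of Theorem 1 is tight. The next result shows that Lemma 1 is also sharp between the two ends. It is not needed for Theorem 1.

**Theorem 2 (Upper bound for pure DP and zCDP).** *Let $2\le K\le d$ and $\ell=\frac K{K-1}\ln\frac dK$.*

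1. *Some $\epsilon$-DP algorithm is $(C,D)$-accurate with $C=(\ell+8)/\epsilon$ and $D=5K/\epsilon$.*
2. *Some $\rho$-zCDP algorithm is $(C,D)$-accurate with $C=(\sqrt\ell+8)/\sqrt\rho$ and $D=5K/\sqrt\rho$.*

**Corollary 1.** *Let $\epsilon$ and $\rho$ be bounded. If $\epsilon D\to\infty$ and $\epsilon D=o(d)$, the optimal $C$ under $\epsilon$-DP is*

$$
(1+o(1))\,\frac1\epsilon\ln\frac d{\epsilon D}.
$$

*If $\sqrt\rho D\to\infty$ and $\sqrt\rho D=o(d)$, the optimal $C$ under $\rho$-zCDP is*

$$
(1+o(1))\sqrt{\frac1\rho\ln\frac d{\sqrt\rho D}}.
$$

## 4 Related Work

The uncertainty principle is due to Abowd et al. [1]. Their proof adapts a lower bound of Balcer and Vadhan for sparse histograms [2, Theorem 7.2], which is a packing argument in the style of Hardt and Talwar [8]. Abowd et al. note that their pure and approximate bounds, though not their zCDP bounds, can also be deduced from that theorem. These are the only earlier proofs we know of.

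From [1, 2] we keep the plan of placing records in one cell and playing group privacy against a budget shared by all cells. Our budget is the expected total weight, which the hypothesis bounds directly. This removes the need for a reduction to sparse outputs, an overlap count, or any tail bound. It also leaves only two output distributions to compare, which is why zCDP needs no information theory.

McGlinchey and Mason [9, Proposition 5] compare the mean of a nonnegative output at a zero count with its mean at a positive count, as we do in (1). They use this to show that nonnegative postprocessing of a single Laplace measurement is biased. They do not consider a sum query.

Our bounds on the effect of adding records are known, and we reprove them. For $(\epsilon,\delta)$-DP, the bound is group privacy (see [2, Lemma 2.3]). For zCDP, it is probability preservation for Rényi divergence (see Mironov [10, Proposition 10]), with the order optimized as in Balle, Cherubin, and Hayes [3]. The algorithm in Theorem 2 combines the projection used in [1, Theorem 4] with the shifted clipping studied in [9, Section 4].

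## 5 Conclusions, Future Work, and Broader Impact

An accurate total forces some empty cell to receive very little expected weight, and privacy limits how quickly that weight can grow as the cell fills. These two facts prove the uncertainty principle under all three privacy definitions. We have not determined the optimal leading constants for approximate DP, or the tradeoffs among overlapping marginals.

**Broader Impact.** By Remark 3, the cost of microdata under pure DP appears as systematic bias. This supports the recommendation in [1] that unbiased noisy measurements be published alongside any microdata derived from them.

## A Appendix

### A.1 Proofs of Lower Bound Results

**Proof of Lemma 1.** Since $E|Z|\le\sqrt{E[Z^2]}$, the expected absolute errors are at most $C$ and $D$. In particular,

$$
\sum_iE[q_i(M(\emptyset))]=E[q_*(M(\emptyset))]\le D,
$$

so we can fix $i$ with $E[q_i(M(\emptyset))]\le D/d$. Let $\mathfrak D_j$ consist of $j$ copies of $r_i$, and define

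$$
T=\min\{q_i/m,\,1\},\qquad p_j=E[T(M(\mathfrak D_j))].
$$

Weights are nonnegative, so $0\le T\le1$. From $T\le q_i/m$ and $1-T\le|m-q_i|/m$ we get

$$
p_0\le\frac D{md},\qquad p_m\ge1-\frac Cm>0. \tag{6}
$$

**For pure and approximate differential privacy,** apply Definition 2 to the event $\{T>s\}$ and integrate over $s\in[0,1]$. This gives $p_{j+1}\le e^\epsilon p_j+\delta$. Since $1+\epsilon\le e^\epsilon$,

$$
p_{j+1}+\delta/\epsilon\le e^\epsilon\,(p_j+\delta/\epsilon).
$$

Hence $p_m\le e^{m\epsilon}(p_0+\delta/\epsilon)$, and (6) gives (4).

**For $\rho$-zCDP,** let $L$ be the density of the law of $M(\mathfrak D_{j+1})$ with respect to the law of $M(\mathfrak D_j)$, and take expectations under the latter. For $\alpha>1$, Hölder's inequality and $T^{\alpha/(\alpha-1)}\le T$ give

$$
p_{j+1}=E[LT]\le E[L^\alpha]^{1/\alpha}\,E[T]^{1-1/\alpha}\le e^{\rho(\alpha-1)}\,p_j^{1-1/\alpha}.
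$$

Since $p_m>0$, this shows that $p_0,\dots,p_m$ are all positive. Write $p_j=e^{-\rho u_j^2}$ with $u_j\ge0$. If $u_j>1$, the choice $\alpha=u_j$ makes the right side equal to $e^{-\rho(u_j-1)^2}$, so $u_j\le u_{j+1}+1$. This inequality is trivial if $u_j\le1$. Hence $u_0\le m+u_m$, and (6) gives (5). ∎

**Proof of Theorem 1.** For any $k>0$, let $m=\lceil 2C+k\rceil$. Then $m\ge k$ and $C/m\le1/2$.

**For pure and approximate differential privacy,** (4) gives

$$
\left(\frac D{kd}+\frac\delta\epsilon\right)e^{m\epsilon}\ge1-\frac Cm\ge\frac12. \tag{7}
$$

The bracket in (7) is at most the bracket in (3). If $4C+2k\ge1$, then $m\le4C+2k$, and (3) follows. Otherwise $m=1$, $C<1/4$ and $\epsilon\le1$, so the bracket is itself at least $3/(4e)>1/4$, and (3) follows again. Inequality (2) is (3) with $\delta=0$, rearranged.

Inequality (7) holds for every $k>0$. Taking $k=1/\epsilon$ gives

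$$
\frac{\epsilon D}d+\frac\delta\epsilon\ge\frac12\,e^{-2\epsilon C-1-\epsilon}.
$$

In case (a), the left side is at most $(1+\sqrt\lambda)/N$, where $N=\min(d,\epsilon/\delta)$, or $N=d$ if $\delta=0$. So $2\epsilon C\ge\ln N-O(1)$. In case (b), the right side is $\Omega(1)$. So $\epsilon D/d\in\Omega(1)$ or $\delta/\epsilon\in\Omega(1)$, and only the first is possible when $\delta=0$.

**For $\rho$-zCDP,** take $k=1/\sqrt\rho$. Since $\ln\frac m{m-C}\le\ln2<1$, inequality (5) gives

$$
\frac{\sqrt\rho\,D}d\ge\exp\left(-\big(2\sqrt\rho\,C+2+\sqrt\rho\big)^2\right).
$$

In case (a), the left side is at most $\sqrt\lambda/d$, so $2\sqrt\rho\,C\ge\sqrt{\ln d}-O(1)$. In case (b), the right side is $\Omega(1)$, so $D\in\Omega(d/\sqrt\rho)$. ∎

### A.2 Proofs of Upper Bound Results

**Proof of Theorem 2.** For pure DP, use Laplace noise and set $v=1/\epsilon$ and $t=\ell v$. For zCDP, use Gaussian noise and set $v=1/\sqrt\rho$ and $t=\sqrt\ell\,v$. Write $x_+=\max\{x,0\}$ and $\|Z\|=\sqrt{E[Z^2]}$.

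Spend a fraction $1/K$ of the privacy parameter on $a_*=q_*(\mathfrak D)+z_*$. Spend the rest on the answers $a_i=q_i(\mathfrak D)+z_i$. By Section 2.2, the independent noises then satisfy

$$
\sigma:=\|z_i\|\le2\sqrt2\,v,\qquad \|z_*\|\le\sqrt2\,Kv.
$$

The function $f(s)=\sum_i(a_i-s)_+$ is continuous and tends to infinity as $s\to-\infty$. Let $\theta$ be the largest $s\le t$ with $f(s)\ge a_*$. Output each $r_i$ with weight $(a_i-\theta)_+$. This is postprocessing, so the privacy guarantee holds. Note that either $\theta=t$, or else $f(\theta)=a_*>f(t)$.

**For the sum query,** the answer is $f(\theta)=\max\{a_*,f(t)\}$. Put $Y_i=(z_i-t)_+$. Then $f(t)\le q_*(\mathfrak D)+\sum_iY_i$, so the absolute error is at most $|z_*|+\sum_iY_i$.

By the choice of $t$, the density $g$ of $z_i$ satisfies $g(t+y)\le(K/d)\,g(y)$ for all $y\ge0$. Thus $E[Y_i]\le\sigma K/d$ and $E[Y_i^2]\le\sigma^2K/d$. By independence and $K\ge2$,

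$$
\Big\|\sum_iY_i\Big\|^2\le(K+K^2)\,\sigma^2\le12K^2v^2.
$$

The root mean squared error is therefore at most $(\sqrt2+\sqrt{12})Kv\le5Kv$.

**For the point queries,** the absolute error is at most $|z_i|+|\theta|$, because $q_i(\mathfrak D)\ge0$. If $\theta<t$, then $a_*=f(\theta)\ge\sum_ja_j-d\theta$, so $\theta\ge(\sum_jz_j-z_*)/d$. Since $t\ge0$, in every case

$$
|\theta|\le t+\frac1d\Big|\sum_jz_j-z_*\Big|.
$$

Using $K\le d$, the root mean squared error is at most

$$
t+2\sigma+\|z_*\|/d\le t+5\sqrt2\,v\le t+8v. \qquad ∎
$$

**Proof of Corollary 1.** The upper bounds follow from Theorem 2 with $K=\epsilon D/5$ or $K=\sqrt\rho D/5$.

For the lower bound under pure DP, take $m=\lceil C+1/\epsilon\rceil$ in (4). This gives $\epsilon C\ge\ln\frac d{\epsilon D}-1-\epsilon$.

Under zCDP, take $m=\lceil C+1/\sqrt\rho\rceil$ and put $x=m\sqrt\rho$. Then $x\ge1$ and $\frac m{m-C}\le x$, so (5) gives

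$$
\big(x+\sqrt{\ln x}\big)^2\ge\ln\frac d{\sqrt\rho D}.
$$

The right side tends to infinity and $x=\sqrt\rho\,C+O(1)$. Hence $\rho C^2\ge(1-o(1))\ln\frac d{\sqrt\rho D}$. ∎
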